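# The Optimal Dimension of Learned Projections for Error-Free Sparse Representation Classification with Random Training Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sparse representation-based classifier (SRC) is usually run after a linear projection, and many methods learn this projection from the training set. In this paper, we determine how few features such a method can use if the SRC is to label every nonzero noise-free test sample correctly. There are $m\ge2$ classes, each a $k$-dimensional subspace with $t$ training samples drawn uniformly from its unit sphere. Let $k\to\infty$, $t/k\to\infty$ and $\log(mt)\le k^{1/50}$, and put $\gamma=1+\log m/\log(t/k)$. We prove that, with high probability, every error-free projection has dimension at least $(1-o(1))k(1+\gamma)$, however it depends on the training set. For linearly independent class subspaces, an explicit randomized projection attains this bound. For orthogonal class subspaces and $m\to\infty$, the threshold of a Gaussian projection is $(1+o(1))k(1+\sqrt\gamma)^2$. In that setting, learning therefore saves asymptotically at most half of the features, and a vanishing fraction when $\gamma\to\infty$.

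**Key words.** sparse representation, discriminative projection, random projection, subspace-preserving recovery, random polytopes

**AMS subject classifications.** 62H30, 68T10, 52A23, 46B09

## 1. Introduction and related works

The SRC of Wright et al. [20] writes a test image as a combination of all training images with minimal $\ell_1$-norm, and returns the class with the smallest residual. Its inventors argued that the choice of features is no longer critical once there are enough of them, so that even random features will do [20, 21].

A second line of work designs the features for the classifier. Yang et al. [22] and Lu and Huang [11] learn a projection from reconstruction residuals. Deng, Peng, and Zhu [4] combine a Fisher criterion with an intraclass self-representation error. Their method normalizes the samples, learns a matrix $P$ with $d$ orthonormal columns, and runs the SRC on the projected data. They observe that the recognition rate levels off as $d$ grows. This raises a question that does not depend on the learning criterion: how small can $d$ be for the best possible $P$, and how much smaller is that than for a random $P$?

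The theory of the SRC is built on subspace-preserving recovery, meaning that the representation uses only samples of the correct class. Conditions for a given dictionary are developed in [5, 16, 23], and the random sampling model used below is that of Soltanolkotabi and Candès [17]. Heckel, Tschannen, and Bölcskei [10] and Wang, Wang, and Singh [19] give sufficient conditions for sparse subspace clustering after a random projection. For orthogonal subspaces and $n$ samples in total, the condition in [10] asks for $d$ of order $k\log^2n/\log(t/k)$. Arpit, Nwogu, and Govindaraju [1] learn a projection that keeps subspaces independent but may collapse them.

For data-dependent projections in this model, we know of no earlier lower bound beyond $d\ge2k$, which expresses that two projected subspaces must not intersect. The lower bounds of compressed sensing [6] do not apply, since they require recovery on all supports. A direct union bound over projections also fails in general, since a projection has $dk$ free parameters per class, which can exceed the $tk$ random parameters of that class. Moreover, $2k$ features do suffice for some training sets, whatever the number of classes (Remark 3.5).

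Our main contributions are as follows. They hold with high probability for uniformly sampled classes, when $k\to\infty$, $n/k\to\infty$ and $\log n\le k^{1/50}$. A projection is called error-free if the SRC recognizes every nonzero point of every class subspace.

1. If $t\ge2k$, every error-free projection has dimension at least a constant multiple of $k\gamma$. If $t/k\to\infty$, the bound is $(1-o(1))k(1+\gamma)$. The positions of the subspaces are arbitrary.
2. For independent subspaces, both bounds are attained, the first up to a constant factor. Thus for $t/k\to\infty$ the optimal dimension is
$$(1+o(1))\,k\left(2+\frac{\log m}{\log(t/k)}\right).$$
3. For orthogonal subspaces, $t/k\to\infty$ and $m\to\infty$, a Gaussian projection needs more features by the asymptotic factor $(1+\sqrt\gamma)^2/(1+\gamma)\in(1,2]$.

These results concern the equality-constrained SRC on noise-free data. As in [4], the samples are normalized before the projection and not afterwards. We make no claim about average error rates.

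The main new tool is Lemma 5.1, which describes the linear Hermite parts of the bounded functions in a low-dimensional space. Passing to linear parts is a device from the theory of $K$-convexity [15]. We also use Maurey's empirical method [14] and Gluskin's method of playing a net against a very small probability [7]. The upper bounds use Gordon's theorem [9], and are related to the random quotients of $\ell_1$-sums in [18].

### 1.1. Notations

We write $|x|$ for the Euclidean norm, and $\|T\|$, $\|T\|_F$, $T^+$ for the operator norm, Frobenius norm and pseudoinverse. If $T$ has $k$ columns, let $\|T\|_\circ=\|T\|_F/\sqrt k$. For a matrix $M$, let
$$\|u\|_M=\min\{\|c\|_1: Mc=u\},$$
with value $+\infty$ if there is no such $c$. The letter $g$ denotes a standard Gaussian vector, and $w$ a uniform unit vector in $\mathbb R^k$. Expectations over them are taken with the data fixed. The Gaussian width of a set is $\ell(\mathcal T)=\mathbb E\sup_{x\in\mathcal T}\langle g,x\rangle$, and $\operatorname{avg}$ is the arithmetic mean over the indicated indices.

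"With high probability" (w.h.p.) means with probability tending to one as $k\to\infty$. Terms $o(1)$ are deterministic and uniform over the classes and matrices being quantified.

### 1.2. Organization

Section 2 characterizes error-free projections. Section 3 states the results and the optimal construction. Section 4 collects preliminary estimates. Section 5 proves the lower bound, section 6 treats the constructions, and section 7 concludes.

## 2. Classification in the projection space

Let $S_1,\dots,S_m\subset\mathbb R^r$ be $k$-dimensional subspaces with orthonormal bases $U_j\in\mathbb R^{r\times k}$. The training set is $X=[X_1,\dots,X_m]$ with $X_j=U_jW_j$, where $W_j\in\mathbb R^{k\times t}$ has rank $k$ and unit columns $w_{jl}$. Put $n=mt$. For any $P\in\mathbb R^{r\times d}$, let
$$A_j=P^TU_j,\qquad H_j=A_jW_j,\qquad H=[H_1,\dots,H_m]=P^TX.$$
A subscript $-i$ indicates that block $i$ is deleted. Given a test sample $y$, the SRC sets $u=P^Ty$, solves
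$$\min\|c\|_1\quad\text{s.t.}\quad Hc=u,\tag{2.1}$$
and compares the residuals $\operatorname{res}_j=|u-H_jc_j|$.

**Definition 2.1.** The matrix $P$ is *error-free* if, for every $i$, every nonzero $y\in S_i$ and every solution of (2.1), we have $\operatorname{res}_i<|u|$ and $\operatorname{res}_i<\operatorname{res}_j$ for all $j\ne i$.

Here $|u|$ is the residual of a class that receives no coefficients. In the next lemma, the equivalence of (ii) and (iii) is essentially the criterion of Elhamifar and Vidal [5]. The equivalence with (i) turns it into a statement about labels.

**Lemma 2.2.** *The following are equivalent.*

(i) *$P$ is error-free.*

(ii) *$\|z\|_{W_i}<\|A_iz\|_{H_{-i}}$ for all $i$ and all $z\ne0$.*

(iii) *Each $A_i$ is injective, and for $y\in S_i$ every solution of (2.1) is supported on class $i$.*

*Proof.* Assume (ii). Then $A_i$ is injective. Let $c$ solve (2.1) for $u=A_ix$, and put $z=x-W_ic_i$, so that $A_iz=H_{-i}c_{-i}$. If $z\ne0$, we could replace $c_{-i}$ by a strictly cheaper representation of $z$ within class $i$. Hence $z=0$, and minimality gives $c_{-i}=0$. This proves (iii), which clearly implies (i).

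Suppose that (ii) fails for $i$. Then $\theta=\min\{\|A_iz\|_{H_{-i}}:\|z\|_{W_i}=1\}\le1$. Let $z_0$ be a minimizer. Whenever $Hc=A_iz_0$,
$$\|c\|_1\ge\|W_ic_i\|_{W_i}+\theta\|z_0-W_ic_i\|_{W_i}\ge\theta .$$
So for $y=U_iz_0$, problem (2.1) has a solution with $c_i=0$. For this solution $\operatorname{res}_i=|u|$, and (i) fails. ∎

By (iii), an error-free projection satisfies
$$\|A_iz\|_H=\|z\|_{W_i}\quad\text{for all } i \text{ and } z.\tag{2.2}$$
Also, the ranges of two different $A_i$ meet only in zero, so $d\ge2k$.

Condition (ii) depends only on $\ker P^T$, so the constraint $P^TP=I_d$ of [4] costs nothing. For the same reason, we may restrict to the sum of the ranges of the $A_j$ and change coordinates so that
$$\operatorname{avg}_jA_jA_j^T=I_d.\tag{2.3}$$
This preserves (2.2) and does not increase $d$. We call a tuple satisfying (2.3) *normalized*.

## 3. The optimal projection dimension

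Let $d^*$ be the least $d$ for which an error-free $P$ exists, with $d^*=+\infty$ if there is none. The matrix $P$ may depend on all the data.

**Assumption 3.1.** The vectors $w_{jl}$ are independent and uniform on the unit sphere of $\mathbb R^k$. As $k\to\infty$,
$$m\ge2,\qquad t\ge2k,\qquad n/k\to\infty,\qquad \log n\le k^{1/50}.$$

This assumption is in force in the rest of the paper, except in Remark 3.5. We write
$$\gamma=\frac{\log(n/k)}{\log(t/k)}=1+\frac{\log m}{\log(t/k)}.$$

**Theorem 3.2.** *There is an absolute constant $c_0>0$ such that the following holds for arbitrary subspaces $S_j$.*

(a) *W.h.p., $d^*\ge c_0k\gamma$.*

(b) *If $t/k\to\infty$, then for every fixed $\delta>0$, w.h.p. $d^*\ge(1-\delta)k(1+\gamma)$.*

The subspaces are *independent* if their sum is direct. In that case Algorithm 3.1 is optimal.

---

**Algorithm 3.1** A projection for independent subspaces.

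**Input:** The training set $X$ and a dimension $d\ge k$.

s1. Compute an orthonormal basis $U_j$ of the range of each $X_j$.

s2. Draw $A_1,\dots,A_m\in\mathbb R^{d\times k}$ independently and uniformly among the matrices with orthonormal columns.

s3. Set $P_0^T=[A_1,\dots,A_m][U_1,\dots,U_m]^+$.

**Return:** An orthonormal basis $P$ of the range of $P_0$.

---

**Theorem 3.3.** *Let the subspaces be independent. There is an absolute constant $C_0$ such that Algorithm 3.1 is error-free w.h.p. if $d\ge C_0k\gamma$. If $t/k\to\infty$, the same holds for $d\ge(1+\delta)k(1+\gamma)$ with any fixed $\delta>0$. In the latter case,*
$$\frac{d^*}{k(1+\gamma)}\to1\quad\text{in probability.}$$

We next compare this with projections that ignore the data.

**Theorem 3.4.** *Let $t/k\to\infty$ and fix $\delta>0$.*

(a) *Let the subspaces be mutually orthogonal, and let $P$ be a standard Gaussian matrix independent of the data. If $d\ge(1+\delta)k(1+\sqrt\gamma)^2$, then $P$ is error-free w.h.p. If $m\to\infty$ and $d\le(1-\delta)k(1+\sqrt\gamma)^2$, then w.h.p. it is not.*

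(b) *Let the bases $U_j$ be drawn uniformly, independently of each other and of the $W_j$, and let $\gamma\to\infty$. Then any fixed $P$ of rank $d\ge(1+\delta)k\gamma$ is error-free w.h.p.*

In the setting of (b), even keeping the first $d$ coordinates is asymptotically as good as the best learned projection.

*Remark 3.5.* Theorem 3.2 needs samples that are both redundant and independent across classes. Let the subspaces be independent, and choose pairwise nonparallel unit vectors $a_j\in\mathbb R^2$. If all $W_j$ equal one matrix $W$, take $A_j=a_j\otimes I_k$. Then $A_iz=H_{-i}c$ implies $z=W\sum_{j\ne i}\langle a_i,a_j\rangle c_j$. So Lemma 2.2(ii) holds and $d^*=2k$. If $t=k$, the choice $A_j=a_j\otimes W_j^{-1}$ gives the same conclusion.

It also matters that every test sample must be recognized. Otherwise one could collapse each class to a line, as in [1], and give up the samples that are mapped to zero.

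## 4. Preliminary estimates

We use the parameters
$$\lambda=\frac tk,\quad \sigma=\sqrt{2\log\lambda},\quad \tau=\sqrt{2\log(n/k)},\quad \rho=\frac{\sigma}{\sqrt k},\quad \omega=\sqrt n\,e^{-\tau^2}.$$
Then $\gamma=\tau^2/\sigma^2\le\tau^2$, $\tau\to\infty$, $\tau^2\le2k^{1/50}$, and $\omega=o(\sqrt k)$.

### 4.1. Probabilistic tools

We recall two standard facts.

**(G)** [9, 3] Let $\Gamma$ be a standard Gaussian $q\times p$ matrix, and let $\mathcal S$, $\mathcal T$ be compact subsets of the unit spheres of $\mathbb R^p$, $\mathbb R^q$. With probability at least $1-e^{-u^2/2}$,
$$\min_{x\in\mathcal S}\max_{z\in\mathcal T}\langle z,\Gamma x\rangle\ge\ell(\mathcal T)-\ell(\mathcal S)-u.$$
In particular, $\ker\Gamma$ misses $\mathcal S$ with this probability if $\ell(\mathcal S)+u<\sqrt{q-1}$. For $q\ge p$, the singular values of $\Gamma$ are within $\sqrt p+u$ of $\sqrt q$ with probability at least $1-2e^{-u^2/2}$.

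**(L)** [13, Chapter 5] A $K$-Lipschitz function $f$ on the unit sphere of $\mathbb R^p$ satisfies
$$\Pr(|f-\mathbb Ef|>u)\le2e^{-c_1pu^2/K^2}$$
with an absolute constant $c_1>0$. The same holds on $SO(p)^m$, with Haar measure and the $\ell_2$-sum of the Frobenius metrics. If $f\ge0$, the mean may be replaced by $(\mathbb Ef^2)^{1/2}$ after decreasing $c_1$.

Write $w_{jl}=\xi_{jl}/|\xi_{jl}|$, where the $\xi_{jl}$ are the columns of independent standard Gaussian $k\times t$ matrices $\Xi_j$. By (G), w.h.p., for all $j,l$,
$$\big||\xi_{jl}|-\sqrt k\big|\le k^{1/4},\qquad s_{\min}(\Xi_j)\ge\sqrt t-\sqrt k-k^{1/4},\qquad \tfrac14\sqrt\lambda\le s_{\min}(W_j)\le\|W_j\|\le2\sqrt\lambda,\tag{4.1}$$
where $s_{\min}$ is the smallest of the $k$ singular values.

The first lemma is a version of the localized Maurey argument of Bellec [2] that retains the leading constant.

**Lemma 4.1.** *Divide the columns of a matrix $M$ into one or two groups, where group $i$ has at most $q_i$ columns, each of norm at most $a_i$. Let $1\le s_i\le q_i$ be integers and $\mathcal E=\sum_is_i\log(3e^2q_i/s_i)$. There is a function $Z=Z(g)\ge0$ with $\mathbb EZ\le\sqrt{2\mathcal E}$ and $\Pr(Z>\sqrt{2\mathcal E})\le e^{-s_1}$ such that, for all $c$,*
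$$\langle g,Mc\rangle\le Z\Big(|Mc|+\|c\|_1\big(\textstyle\sum_ia_i^2/s_i\big)^{1/2}\Big).$$

*Proof.* Let $\|c\|_1=1$. For group $i$, draw $s_i$ independent vectors. Each equals $\operatorname{sign}(c_l)$ times column $l$ with probability $|c_l|$, for $l$ in the group, and is zero otherwise. The sum $x$ of the group averages has mean $Mc$, and its expected norm is at most the bracket in the statement.

The vector $x$ lies in a symmetric set that does not depend on $c$ and has at most $\prod_i\binom{2q_i+s_i}{s_i}\le e^{\mathcal E-s_1}$ elements. Let $Z$ be the maximum of $\langle g,x\rangle/|x|$ over its nonzero elements, or zero if there are none. The usual bounds for Gaussian maxima apply to $Z$. Averaging $\langle g,x\rangle\le Z|x|$ over the draws finishes the proof. ∎

Taking one group and $s_1=\lceil k/\tau^3\rceil$, we obtain for any $M$ with at most $n$ columns of norm at most one
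$$\ell\{Mc:|Mc|\le1,\ \|c\|_1\le a\}\le(1+o(1))\tau a+o(\sqrt k).\tag{4.2}$$

**Lemma 4.2.** *Fix $K,\delta>0$. Let $x_1,\dots,x_q$, $q\le n$, be independent copies of $w$. Consider a fixed family of at most $e^D$ tuples $(f_1,\dots,f_q)$ of $K$-Lipschitz functions, where $D\ge k$. For large $k$, with probability at least $1-e^{-D}$, every tuple satisfies $|f_l(x_l)-\mathbb Ef_l(w)|\le\delta$ for all but $O(D/k)$ indices $l$. The implied constant depends only on $K$ and $\delta$.*

*Proof.* By (L) and $\log n=o(k)$, a given tuple has at least $p$ exceptional indices with probability at most $(2qe^{-c_1k\delta^2/K^2})^p\le e^{-c_1pk\delta^2/(2K^2)}$. Take $p=\lceil4K^2D/(c_1\delta^2k)\rceil$ and sum over the family. ∎

### 4.2. The norm generated by one class

Put $F_j(z)=\rho\|z\|_{W_j}$. Part (a) below is an inradius estimate whose order goes back to Gluskin [8].

**Lemma 4.3.** *W.h.p. the following holds for all $j$, with an absolute constant $\beta\ge1$. If $\lambda\to\infty$, one may take $\beta=1+o(1)$.*

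(a) *Every $z\in\mathbb R^k$ equals $W_jc$ for some $c$ with $\rho(\|c\|_1+\omega|c|)\le\beta|z|$. In particular, $F_j(z)\le\beta|z|$.*

(b) *$\mathbb EF_j(w)\ge1/\beta$.*

(c) *If $\lambda\to\infty$ and $K$ is fixed, then $\mathbb EF_j(Tw)\ge\|T\|_\circ-o(1)$ for all $T\in\mathbb R^{k\times k}$ with $\|T\|\le K$.*

*Proof.* (a) By (4.1), $c=W_j^+z$ satisfies $|c|\le4|z|/\sqrt\lambda$ and $\|c\|_1\le4\sqrt k|z|$. This gives (a) with $5\sigma$ in place of $\beta$, which suffices when $\lambda$ is below any absolute constant.

For large $\lambda$, let $\mathcal T\subset\mathbb R^t$ consist of the vectors with exactly $k$ nonzero entries, each $\pm k^{-1/2}$. Splitting the coordinates into $k$ blocks gives $\ell(\mathcal T)\ge\sqrt k\,\mathbb E\max_{l\le\lambda}|g_l|$. By (G) with $u=\sqrt k$, w.h.p. each set $\Xi_j\operatorname{conv}\mathcal T$ contains the ball of radius
$$\ell(\mathcal T)-2\sqrt k\ge(1-\epsilon_\lambda)\sigma\sqrt k,$$
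where $\epsilon_\lambda\to0$ as $\lambda\to\infty$. Vectors in $\operatorname{conv}\mathcal T$ satisfy $\|c\|_1+\omega|c|\le(1+o(1))\sqrt k$. Multiplying their coordinates by $|\xi_{jl}|$ proves (a).

(c) Fix $\delta>0$. Apply Lemma 4.2 to the functions $x\mapsto|T^Tx|$, with $T$ in an operator-norm $\delta$-net of size $e^{O(k^2)}$. It follows that, w.h.p., for every $j$ and $T$, all but $O(k)$ columns of $M=T^TW_j$ have norm at most $a=\|T\|_\circ+3\delta$. The remaining columns have norm at most $K$.

Apply Lemma 4.1 to these two groups, with $s_1=\lceil k/\sigma^3\rceil$ and $s_2=\lceil k/\sigma^2\rceil$. The second group contributes $O(s_1\sigma\log\sigma)$ to $\mathcal E$, so $2\mathcal E=(1+o(1))s_1\sigma^2=o(k)$. Choose $c$ to be an optimal representation of $z=Tg$ in $W_j$. Then $\langle g,Mc\rangle=|z|^2$ and $|Mc|\le K|z|$. With probability $1-o(1)$ over $g$,
$$|z|^2\le o(\sqrt k)|z|+(a+o(1))\sqrt k\,F_j(z),\qquad |z|=(\|T\|_\circ+o(1))\sqrt k.$$
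Hence $\mathbb EF_j(Tw)\ge\|T\|_\circ^2/a-o(1)\ge\|T\|_\circ-3\delta-o(1)$. Since $\delta$ is arbitrary, (c) follows.

(b) If $\lambda\to\infty$, take $T=I$ in (c). In general, apply Lemma 4.1 to $W_j$ with one group and $s_1=\lceil\epsilon k/\sigma^3\rceil$. For a small absolute $\epsilon$, we have $2\mathcal E\le k/4$ and $2\mathcal E/s_1=O(\sigma^2)$. With probability $1-o(1)$,
$$|g|^2\le\tfrac12\sqrt k|g|+O(\sigma)\|g\|_{W_j}.$$
So $\mathbb E\|g\|_{W_j}$ is at least a constant multiple of $k/\sigma$, which is (b). ∎

## 5. The lower bound for all projections

A test sample is expensive to represent only if it has a large inner product with a dual vector that is bounded on all training samples. We regard this dual vector as a function of a Gaussian test sample and bound its linear part.

### 5.1. Linear parts of bounded functions

Let $L_2$ be the space of square integrable functions on $\mathbb R^k$ with Gaussian measure. For $f\in L_2$, put $\hat f=\mathbb E[g f(g)]\in\mathbb R^k$. Bessel's inequality gives $|\hat f|\le\|f\|_{L_2}$.

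**Lemma 5.1.** *Let $\mathcal V\subset L_2$ be a subspace of dimension at most $d$, and let $b\ge2$. There is a $k\times N$ matrix $G$ with unit columns, where*
$$N\le264\,d\,b^4e^{b^2/2},$$
*with the following property. For every $f\in\mathcal V$ such that*
$$\|(|f|-1)_+\|_{L_2}\le e^{-b^2/2},\tag{5.1}$$
*there is $v\in\mathbb R^N$ with*
$$|v|\le1,\qquad \|v\|_1\le R:=12d^{1/3}b^3,\qquad |\hat f-Gv|\le b^{-1}+3b^{-2}.$$

*Proof.* Let $\varphi$ be the standard normal density, and define
$$\eta(x)=\frac{\operatorname{sign}(x)\mathbf 1_{\{|x|>b\}}}{2\varphi(b)},\qquad \psi(x)=x-\eta(x).$$
The bound $\int_b^\infty\varphi\le\varphi(b)/b$ gives $\mathbb E|\eta|\le1/b$ and $\mathbb E\eta^2\le e^{b^2/2}$.

Let $\mathrm{He}_q$ be the monic Hermite polynomials. For odd $q$ we have $\mathbb E[\eta\,\mathrm{He}_q]=\mathrm{He}_{q-1}(b)$, and the even coefficients vanish. In particular, $\psi$ has no linear part. For standard normal variables $x,x'$ with correlation $s$,
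$$\kappa(s):=\mathbb E\psi(x)\psi(x')=\sum_{q\ge3,\ q\text{ odd}}\frac{\mathrm{He}_{q-1}(b)^2}{q!}s^q.$$
Mehler's formula $\sum_{q\ge0}\mathrm{He}_q(b)^2s^q/q!=(1-s^2)^{-1/2}e^{b^2s/(1+s)}$ gives $\kappa(b^{-2})\le3b^{-2}$. Since the coefficients of $\kappa$ are nonnegative,
$$|\kappa(s)|\le s^2e^{b^2/2}\ \ (|s|\le1),\qquad |\kappa(s)|\le3b^4|s|^3\ \ (|s|\le b^{-2}).\tag{5.2}$$

We choose the columns $p_1,p_2,\dots$ of $G$ greedily. Suppose that $G=[p_1,\dots,p_{a-1}]$ fails for some $f_a\in\mathcal V$ satisfying (5.1). By separation, there is a unit vector $p_a$ with
$$\langle\hat f_a,p_a\rangle>b^{-1}+3b^{-2}+\max\{\langle G^Tp_a,v\rangle:|v|\le1,\ \|v\|_1\le R\}.\tag{5.3}$$
We show that this can be repeated only the stated number of times. Suppose that $N$ steps have been made.

Since $|\hat f_a|\le\|f_a\|_{L_2}\le2$, the maximum in (5.3) is at most $2$. By duality, $G^Tp_a=y'+y''$ with $R\|y'\|_\infty+|y''|\le2$. Hence the entries of $G^Tp_a$ that exceed $4/R$ in absolute value have squares summing to at most $16$. Applying the first bound of (5.2) to these entries and the second to the others gives
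$$\sum_{a,a'\le N}|\kappa(\langle p_a,p_{a'}\rangle)|\le33Ne^{b^2/2}+192b^4N^2/R^3.\tag{5.4}$$

Put $\psi_a(g)=\psi(\langle p_a,g\rangle)$. By (5.1),
$$\mathbb E[f_a(g)\eta(\langle p_a,g\rangle)]\le b^{-1}+e^{-b^2/4}\le b^{-1}+2b^{-2}.$$
Together with (5.3), this yields $\mathbb E[f_a\psi_a]\ge b^{-2}$.

Let $\phi$ be the vector formed by an orthonormal basis of $\mathcal V$. Write $f_a=\langle x_a,\phi\rangle$, where $|x_a|\le2$. By the Cauchy–Schwarz inequality and (5.4),
$$\frac{N^2}{b^4}\le\Big(\mathbb E\Big\langle\phi,\sum_a\psi_ax_a\Big\rangle\Big)^2\le d\sum_{a,a'}\langle x_a,x_{a'}\rangle\kappa(\langle p_a,p_{a'}\rangle)\le132\,dNe^{b^2/2}+\frac{N^2}{2b^4}.$$
This is the required bound on $N$. ∎

### 5.2. Application to random training samples

The vectors $Gv$ have short descriptions. We now use this to show that they cannot account for a substantial part of any linear image of the random samples, apart from a part of low rank. Put
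$$\alpha=\frac{1+(\lambda-1)^{-1/2}}{1-\lambda^{-1/2}}.$$
Then $1<\alpha<7$, and $\alpha\to1$ if $\lambda\to\infty$. Call $\nu\in\mathbb R^d$ *feasible* if $H^T\nu$ is within Euclidean distance $\omega$ of $[-1,1]^n$. The slack $\omega$ will be needed in section 5.4.

**Proposition 5.2.** *W.h.p. the following holds for all $d\le k\tau^3$, all $A_1,\dots,A_m\in\mathbb R^{d\times k}$, and all square integrable maps $\nu:\mathbb R^k\to\mathbb R^d$ with feasible values. If $B=\mathbb E[g\,\nu(g)^T]$, there are orthogonal projections $D_j$ of $\mathbb R^k$ such that*
$$\operatorname{avg}_j\|D_jBA_j\|_F^2\le(\alpha^2+o(1))\frac k{\tau^2},\qquad \operatorname{avg}_j\operatorname{rank}(I-D_j)=O\Big(\frac k{\tau^{14}}\Big).$$

*Proof.* We work on the event (4.1).

*Step 1: approximation.* Let $\bar r=\sqrt k+k^{1/4}$ and $Y_j=BA_j\Xi_j/\bar r$. Column $l$ of $Y_j$ is $\hat f_{jl}$, where $f_{jl}(g)=\langle A_j\xi_{jl}/\bar r,\nu(g)\rangle$. These functions lie in the span of the $d$ coordinates of $\nu$. By feasibility, the numbers $\zeta_{jl}=\|(|f_{jl}|-1)_+\|_{L_2}$ satisfy $\sum\zeta_{jl}^2\le\omega^2$. Since $|\hat f_{jl}|\le1+\zeta_{jl}$, we have $\sum_j\|Y_j\|_F^2=O(n)$.

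Apply Lemma 5.1 with $b=\tau-1$. It supplies a vector $v_{jl}$ whenever $\zeta_{jl}\le e^{-b^2/2}$. For the other indices, put $v_{jl}=0$. There $|\hat f_{jl}|\le2e^{b^2/2}\zeta_{jl}$, so these indices contribute a squared error of at most $4ne^{-\tau^2}$. Thus
$$\sum_{j,l}|\hat f_{jl}-Gv_{jl}|^2\le(1+o(1))\frac n{\tau^2}.$$
After padding $G$ with zero columns, we may use the deterministic values $N=O(n\tau^7e^{-\tau})$ and $R=12k^{1/3}\tau^4$.

*Step 2: discretization.* Let $h=\tau^{-2}$. Round the entries of $G$ independently and without bias to adjacent points of $(h/\sqrt k)\mathbb Z$. Since $|v_{jl}|\le1$, some outcome $\tilde G$ satisfies $\sum|(\tilde G-G)v_{jl}|^2\le nh^2$. Its columns have norm at most $2$. By volume comparison, each has at most $(13/h)^k$ possible values.

Let $s=\lceil4R^2/h^2\rceil$. By the sampling argument of Lemma 4.1, each $\tilde Gv_{jl}$ is within $h$ of $R$ times an average of $s$ vectors, each zero or a signed column of $\tilde G$.

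Consequently there is a deterministic family $\mathcal M$ of tuples $(M_1,\dots,M_m)$ of $k\times t$ matrices that always contains a tuple with
$$\Delta:=\Big(\sum_j\|Y_j-M_j\|_F^2\Big)^{1/2}\le(1+o(1))\frac{\sqrt n}\tau.\tag{5.5}$$
Its size satisfies
$$\log|\mathcal M|\le Nk\log(13\tau^2)+ns\log(2N+1)=nk\cdot O\big(\tau^8e^{-\tau}+k^{-1/3}\tau^{12}\log n\big)=o\Big(\frac{nk}{\tau^{18}}\Big).\tag{5.6}$$
The last step uses $\tau^{30}\log n=O(k^{16/50})$.

*Step 3: union bound.* For a fixed tuple in $\mathcal M$, let $D_j$ remove the left singular directions of $M_j$ whose singular values exceed $\tau^7\sqrt\lambda$. Let $\Pi_j$ be the orthogonal projection onto the row space of $\Xi_j$, and define
$$J^2=\sum_j\|D_jM_j\Pi_j\|_F^2,\qquad J_\perp^2=\sum_j\|D_jM_j(I-\Pi_j)\|_F^2.$$
The row spaces are distributed as images of a fixed $k$-dimensional subspace under independent Haar rotations of $\mathbb R^t$. Both $J$ and $J_\perp$ are $\tau^7\sqrt\lambda$-Lipschitz functions of these rotations, and $\mathbb EJ^2=\mathbb EJ_\perp^2/(\lambda-1)$.

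By (L), each deviates from its root mean square by more than $\sqrt n/\tau^2$ with probability at most $2e^{-c_1nk/\tau^{18}}$. By (5.6), w.h.p. every tuple in $\mathcal M$ satisfies
$$J\le(\lambda-1)^{-1/2}J_\perp+2\sqrt n/\tau^2.$$

Now take the tuple in (5.5). Since $Y_j\Pi_j=Y_j$, we have $J_\perp\le\Delta$ and
$$\Big(\sum_j\|D_jY_j\|_F^2\Big)^{1/2}\le J+\Delta\le\big(1+(\lambda-1)^{-1/2}+o(1)\big)\frac{\sqrt n}\tau.$$
By (4.1), $\|D_jY_j\|_F\ge(1-o(1))(\sqrt\lambda-1)\|D_jBA_j\|_F$, which gives the first assertion. The second follows from $\sum_j\|M_j\|_F^2=O(n)$ and the definition of $D_j$. ∎

### 5.3. The cost of a random test sample

For a normalized tuple, define a norm on $\mathbb R^d$ by
$$\Phi(u)=\rho\min\{\|c\|_1+\omega|c|:Hc=u\}=\rho\max\{\langle\nu,u\rangle:\nu\text{ feasible}\}.$$
The second equality is convex duality. Writing $u=\operatorname{avg}_jA_j(A_j^Tu)$ and using Lemma 4.3(a), we get
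$$\rho\|u\|_H\le\Phi(u)\le\beta\operatorname{avg}_j|A_j^Tu|\le\beta|u|.\tag{5.7}$$

**Proposition 5.3.** *W.h.p. the following holds for every normalized tuple with $d\le k\tau^3$. Let $Q_j$ be orthogonal projections with $\|A_jQ_j\|\le\tau^2$, and put $\Sigma=\operatorname{avg}_jA_jQ_jA_j^T$. Then for all $\mu>0$ and all $L\in\mathbb R^{d\times k}$ with $\|L\|\le\tau^2$,*
$$\mathbb E\Phi(Lw)\le(1+o(1))\Big(\frac{\alpha^2}\gamma+\mu\beta^2\Big)^{1/2}\|(\Sigma+\mu I)^{-1/2}L\|_\circ+o(1).$$

*Proof.* Let $\nu(g)$ be the maximizer of least norm in the dual formula for $\Phi(Lg)$. Let $B$ be as in Proposition 5.2, and put $B_0=\sigma B$. Since $\mathbb E|g|=(1+o(1))\sqrt k$,
$$\mathbb E\Phi(Lw)=(1+o(1))\operatorname{tr}(B_0L)/k.$$
By (5.7), $|\nu(g)|\le\beta/\rho$. Bessel's inequality then gives $\|B_0\|_F^2\le\beta^2k$.

Split $B_0=B'+B''$ according to whether the singular values are at most $\tau^3$ or larger. The singular values of $B''$ sum to at most $\beta^2k/\tau^3$, so $|\operatorname{tr}(B''L)|=o(k)$.

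We have $B'=DB_0$ for an orthogonal projection $D$. The matrix $B'A_jQ_j$ has norm at most $\tau^5$. It differs from $DD_jB_0A_jQ_j$ by a matrix of rank at most $\operatorname{rank}(I-D_j)$. By the Eckart–Young theorem,
$$\|B'A_jQ_j\|_F^2\le\sigma^2\|D_jBA_j\|_F^2+\tau^{10}\operatorname{rank}(I-D_j).$$
Averaging over $j$, and using Proposition 5.2 and $\gamma\le\tau^2$, we obtain
$$\|B'(\Sigma+\mu I)^{1/2}\|_F^2\le(\alpha^2+o(1))k/\gamma+\mu\beta^2k.$$
The Cauchy–Schwarz inequality for $\operatorname{tr}(B'L)$ completes the proof. ∎

*Proof of Theorem 3.2(a).* It suffices to consider a normalized tuple satisfying (2.2) with $d\le k(1+\gamma)$. Let $Q_j$ project onto the right singular directions of $A_j$ with singular values at most $\tau^2$. By (2.3), $\operatorname{avg}_j\|I-Q_j\|_\circ^2\le d/(k\tau^4)=o(1)$. Lemma 4.3, (2.2) and (5.7) give
$$1/\beta-o(1)\le\operatorname{avg}_i\mathbb EF_i(Q_iw)\le\operatorname{avg}_i\mathbb E\Phi(A_iQ_iw).$$
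Moreover, $\operatorname{avg}_i\|(\Sigma+\mu I)^{-1/2}A_iQ_i\|_\circ^2\le d/k$. Applying Proposition 5.3 and letting $\mu\downarrow0$ yields
$$d\ge(1-o(1))\frac{k\gamma}{\alpha^2\beta^2}.\tag{5.8}$$
This proves (a). ∎

### 5.4. The remaining $k$ dimensions

When $\lambda\to\infty$, (5.8) gives $d\ge(1-o(1))k\gamma$. To gain another $k$, we use test samples that are correlated with a single training sample of another class. That training sample is almost free to use in the representation.

In this subsection $\lambda\to\infty$. Call $w_{jl}$ *early* if $l\le t/2$, and *late* otherwise. The early samples form a training set that satisfies Assumption 3.1. We mark its quantities with a prime. Each of $\sigma',\tau',\rho',\gamma'$ is $1+o(1)$ times its unprimed version.

**Lemma 5.4.** *Let $\gamma$ be bounded and fix $K$. W.h.p., for all $d\le Kk$, all normalized tuples, and all $T\in\mathbb R^{k\times k}$ and $L_j\in\mathbb R^{d\times k}$ of norm at most $K$,*
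$$\max_{i\ne j}\ \operatorname{avg}_{l\text{ late}}|F_i(Tw_{jl})-\mathbb EF_i(Tw)|=o(1),$$
$$\operatorname{avg}_j\operatorname{avg}_{l\text{ late}}|\Phi'(L_jw_{jl})-\mathbb E\Phi'(L_jw)|=o(1).$$

*Proof.* By Lemma 4.3(a) and (5.7), all functions involved are bounded and Lipschitz on the sphere, with constants $O(K)$. Fix $\delta>0$.

For the first assertion, condition on $W_i$ and apply Lemma 4.2 to a $\delta$-net of matrices $T$. There are $O(k)=o(t)$ exceptional samples. The conditional failure probabilities sum to at most $m^2e^{-k^2}$.

For the second assertion, condition on the early samples. Suppose that two normalized tuples satisfy $\max_j\|A_j-\tilde A_j\|\le\epsilon_0:=e^{-2\tau^2}$. Then $\|H'-\tilde H'\|\le2\epsilon_0\sqrt{n/k}$. An optimal $c$ for $\Phi'(u)$ satisfies $|c|\le\Phi'(u)/(\rho'\omega')$. By (5.7),
$$\tilde\Phi'(u)\le\Phi'(u)+\beta'|(H'-\tilde H')c|\le\big(1+O(\epsilon_0e^{\tau^2})\big)\Phi'(u)=(1+o(1))\Phi'(u).$$
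The same holds with the two tuples interchanged.

Normalized tuples satisfy $\|A_j\|\le\sqrt m$, so they have an $\epsilon_0$-net of normalized tuples of size $e^{O(mk^2\tau^2)}$. The tuples $(L_j)$ have a $\delta$-net of size $e^{O(mk^2)}$. Lemma 4.2 leaves $O(mk\tau^2)$ exceptional late samples. This is $o(n)$, because $\tau^2=O(\log\lambda)$.

Both averages are therefore $O(\delta)+o(1)$, and $\delta$ is arbitrary. ∎

*Proof of Theorem 3.2(b).* By passing to subsequences, it suffices to treat three cases. If $\gamma\to\infty$, use (5.8). If $m$ is bounded, then $\gamma\to1$, and we use $d^*\ge2k$. It remains to treat bounded $\gamma$ with $m\to\infty$.

Take a normalized tuple satisfying (2.2) with $d\le k(1+\gamma)$, and put $\theta=k/d\le1$. Fix a large $K$ and let $\mu=K^{-2}$. Below, $\varepsilon$ denotes quantities of size $O(1/K)+o(1)$, where the constant in $O(1/K)$ depends only on the bound for $\gamma$.

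Let $Q_j$ project onto the right singular directions of $A_j$ with singular values in $[1/K,K]$. Let $Q_j^{>}$ and $Q_j^{<}$ correspond to the larger and the smaller singular values. By (2.3), $\operatorname{avg}_j\|Q_j^>\|_\circ^2\le d/(kK^2)$. By Lemma 4.3(c), (2.2) and (5.7),
$$\|Q_j^<\|_\circ\le\mathbb E\Phi(A_jQ_j^<w)+o(1)\le\beta/K+o(1).$$
Hence
$$\big(\operatorname{avg}_j\|I-Q_j\|_\circ^2\big)^{1/2}\le\varepsilon.\tag{5.9}$$

With $\Sigma$ as in Proposition 5.3, define
$$\bar A_j=(\Sigma+\mu I)^{-1/2}A_jQ_j,\qquad \Pi_i=\bar A_i\bar A_i^+,\qquad T_{ij}=\bar A_i^+\bar A_j,\qquad L_{ij}=A_iT_{ij}-\theta A_jQ_j.$$
Since $0\preceq\Sigma\preceq I$, we have $\|\bar A_j\|\le K^2$ and $\|\bar A_j^+\|\le2K$. Also $Q_iT_{ij}=T_{ij}$. Thus $T_{ij}$ and $L_{ij}$ have norm at most $3K^4$, and
$$(\Sigma+\mu I)^{-1/2}L_{ij}=(\Pi_i-\theta I)\bar A_j.$$

For a late sample $x=w_{jl}$, write
$$A_iT_{ij}x=L_{ij}x+\theta A_jx-\theta A_j(I-Q_j)x.$$
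The vector $A_jx$ is a column of $H$, so $\|A_jx\|_H\le1$. By (2.2) and the triangle inequality,
$$F_i(T_{ij}x)\le\frac\rho{\rho'}\Phi'(L_{ij}x)+\rho+\beta|(I-Q_j)x|.\tag{5.10}$$
Here $\rho=o(1)$. By (4.1), the average of $|(I-Q_j)x|^2$ over the late samples of class $j$ is at most $8\|I-Q_j\|_\circ^2$.

Average (5.10) over these samples. Lemma 5.4, with a larger fixed constant in place of $K$, replaces the sample averages by expectations. Apply Lemma 4.3(c) on the left, and Proposition 5.3 for the early samples on the right. We obtain
$$\|T_{ij}\|_\circ\le(\gamma^{-1}+\mu)^{1/2}\|(\Pi_i-\theta I)\bar A_j\|_\circ+3\|I-Q_j\|_\circ+e_{ij},\tag{5.11}$$
where the $e_{ij}\ge0$ are bounded in terms of $K$ and have average $o(1)$. The pairs with $i=j$ are absorbed into $e_{ij}$, since their proportion is $1/m=o(1)$.

We compute mean squares in (5.11). Put $\bar\Sigma=\operatorname{avg}_j\bar A_j\bar A_j^T\preceq I$. By (5.9),
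$$\operatorname{avg}_{i,j}\|(\Pi_i-\theta I)\bar A_j\|_\circ^2\le\frac1k\operatorname{avg}_i\big[(1-2\theta)\operatorname{rank}Q_i+\theta^2d\big]\le1-\theta+\varepsilon.$$
On the other hand, the range of $\bar A_i$ lies in that of $\bar\Sigma$, so
$$\operatorname{rank}Q_i=\operatorname{tr}\big(\bar A_i^+\bar\Sigma^{1/2}\cdot(\bar\Sigma^+)^{1/2}\bar A_i\big),\qquad \operatorname{avg}_i\|(\bar\Sigma^+)^{1/2}\bar A_i\|_F^2\le d.$$
The Cauchy–Schwarz inequality and (5.9) give
$$\operatorname{avg}_{i,j}\|T_{ij}\|_\circ^2=\frac1k\operatorname{avg}_i\|\bar A_i^+\bar\Sigma^{1/2}\|_F^2\ge\frac{(\operatorname{avg}_i\operatorname{rank}Q_i)^2}{kd}\ge\theta-\varepsilon.$$

Taking root mean squares in (5.11) and squaring now yields $\theta\le(1-\theta)/\gamma+\varepsilon$. Hence $d\ge(1-\varepsilon)k(1+\gamma)$. Since $K$ is arbitrary, the proof is complete. ∎

## 6. Upper bounds and projections without learning

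**Lemma 6.1.** *Let $A_1,\dots,A_m\in\mathbb R^{d\times k}$ be random matrices of rank $k$, independent of each other and of the $W_j$. Suppose that their laws are invariant under orthogonal maps of $\mathbb R^d$, and that w.h.p. all their singular values lie in $[1/\chi,1]$, where $\chi$ is deterministic. If $d\ge k+(1+\delta)\chi^2\beta^2k\gamma$ with fixed $\delta>0$, then Lemma 2.2(ii) holds w.h.p.*

*Proof.* If (ii) fails for $i$, scale a violating vector $z$ so that $|A_iz|=1$. By Lemma 4.3(a), the range of $A_i$ then meets
$$\mathcal S_i=\{H_{-i}c:|H_{-i}c|=1,\ \|c\|_1\le\chi\beta/\rho\}.$$
By (4.2), $\ell(\mathcal S_i)\le(1+o(1))\chi\beta\sqrt{k\gamma}$. The range of $A_i$ is independent of $\mathcal S_i$, and is distributed as the kernel of a Gaussian $(d-k)\times d$ matrix. By (G), the two sets meet with probability at most $e^{-c(\delta)k}$ for some $c(\delta)>0$. Since $\log m=o(k)$, we may sum over $i$. ∎

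*Proof of Theorem 3.3.* Independence of the subspaces gives $P_0^TU_j=A_j$, and $\ker P^T=\ker P_0^T$. By orthogonal invariance of the $A_j$, the choice of bases in s1 does not affect the law of $P_0$. Apply Lemma 6.1 with $\chi=1$. Theorem 3.2(b) then gives the limit. ∎

*Proof of Theorem 3.4.* (a) Suppose that Lemma 2.2(ii) fails for $i$. Then $\ker P^T$ contains a vector $U_iz-X_{-i}c$ with $z\ne0$ and $\|c\|_1\le\beta|z|/\rho$. Its two terms are orthogonal. After scaling it to unit length, we therefore have $|z|\le1$ and $|X_{-i}c|\le1$. By (4.2), the set of such unit vectors has width at most $(1+o(1))\sqrt k(1+\sqrt\gamma)$. The first assertion follows from (G) and a union bound over $i$.

If $\gamma\to\infty$, the second assertion follows from Theorem 3.2. It is also immediate if $d<2k$. By passing to subsequences, we may thus assume that $\gamma\to\gamma_0<\infty$ and $d/k\to x$, where $2\le x<(1+\sqrt{\gamma_0})^2$.

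Scale $P$ so that its entries have variance $1/k$. The $A_j$ are then independent Gaussian matrices. By (G) and $m\to\infty$, w.h.p. their norms are bounded and $\|\operatorname{avg}_jA_jA_j^T-I\|=o(1)$. Normalization therefore changes their singular values only by factors $1+o(1)$.

Choose $a$ with $\sqrt x-1<a<\sqrt{\gamma_0}$. By the Marchenko–Pastur theorem [12], the empirical distribution of the singular values of $A_1$ converges in probability to a law with support $[\sqrt x-1,\sqrt x+1]$. So the projection $Q$ onto the right singular directions with singular values at most $a$ has $\|Q\|_\circ$ bounded away from zero, w.h.p.

If $P$ were error-free, Lemma 4.3(c) and Proposition 5.3, with all $Q_j=I$ and $\mu\downarrow0$, would give
$$\|Q\|_\circ-o(1)\le\mathbb EF_1(Qw)\le\mathbb E\Phi(A_1Qw)\le\frac a{\sqrt{\gamma_0}}\|Q\|_\circ+o(1).$$
This is a contradiction.

(b) We may assume that $P^TP=I_d$. Write $U_j=\Gamma_j(\Gamma_j^T\Gamma_j)^{-1/2}$ with independent Gaussian $r\times k$ matrices $\Gamma_j$. Since $r\ge d$ and $d/k\to\infty$, (G) applied to $\Gamma_j$ and $P^T\Gamma_j$ shows that w.h.p. all singular values of all $A_j$ equal $(1+o(1))\sqrt{d/r}$. After a common rescaling, Lemma 6.1 applies with $\chi=1+o(1)$. ∎

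*Remark 6.2.* The spaces $(\mathbb R^k,\|\cdot\|_{W_j})$ are independent random spaces of the type introduced by Gluskin [7]. If maps $A_j$ embed them isometrically into one normed space, its norm is at most $\|\cdot\|_H$, and (2.2) follows. Conversely, (2.2) provides such embeddings. For $m\to\infty$, the proof of Theorem 3.2 used only (2.2). Hence, under Assumption 3.1 with $m\to\infty$ and $t/k\to\infty$, the smallest normed space containing all $m$ of them isometrically has dimension $(1+o(1))k(1+\gamma)$ w.h.p.

## 7. Conclusions

We have studied the best that projection learning can achieve for the error-free SRC on uniformly sampled, noise-free classes. Under Assumption 3.1, with independent subspaces and $t/k\to\infty$, the optimal dimension is $(1+o(1))k(2+\log m/\log(t/k))$. It is attained by decorrelating the classes and assigning a random orthonormal frame to each. For orthogonal subspaces, a Gaussian projection is asymptotically within a factor two of this optimum, and matches it when $\gamma\to\infty$.

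For bounded $t/k\ge2$ and independent subspaces, we have determined the order $k\log m$ but not the constant. That constant, the range $k<t<2k$, and the regularized SRC on noisy data are not settled here.
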